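\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Cost of Backtracking in Probabilistic Physical Search:\\ A $(5/2+\eps)$-Approximation for Min-Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent looks for an item in an undirected graph. The prices at the sites are independent random variables with given finite distributions, and one budget pays for both the travel and the purchase. The \emph{Min-Budget} problem asks for the least budget $B^*$ that achieves a prescribed success probability. We ask how much of the difficulty of this problem is due to backtracking, that is, to paying again for edges that were already traversed. We show that if backtracking is free then, for every fixed $\eps>0$, a successful plan with budget at most $(1+\eps)B^*$ can be found in polynomial time. Here $B^*$ is still the optimum of the original problem. We then show that charging for backtracking increases the required budget by a factor of at most $5/2$, and that this constant is tight. Together these results give a deterministic $(5/2+\eps)$-approximation for \emph{Min-Budget} with arbitrary prices and probabilities, and with no loss in the success probability.
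\end{abstract}

\section{Introduction}
Suppose that a rover has to extract one sample of a mineral. It knows where the candidate sites are, but it learns how much energy the extraction takes at a site only when it gets there. Driving and extracting drain the same battery, so a site is worth less the later it is reached. A rover that inspects the urgent sites first will often drive over its own tracks, and the energy that it spends in this way reveals nothing new.

Problems of this kind are known as probabilistic physical search~\cite{AHKS,HAKS}. In the \emph{Min-Budget} variant we are given a success probability, and we seek the least initial budget $B^*$ with which it can be achieved. Hazon, Gonen and Kleb~\cite{HGK} gave a $(5+\eps)$-approximation on general graphs for the case in which all the sites have the same single price and the same probability. Their algorithm finds a tree, walks over each of its edges twice, and holds the price in reserve. This suggests two questions. If the agent did not have to pay for retracing an edge, could an efficient algorithm match the budget $B^*$? And by how much can the payment for retracing increase the budget?

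We answer both questions for undirected graphs and arbitrary independent, finitely supported prices. We first show that with free backtracking a budget of $(1+\eps)B^*$ can be achieved in polynomial time, for every fixed $\eps>0$ (Theorem~\ref{thm:free}). When the prices differ, one cheap tree is not enough, since the tree must also be grown in the right order. Our main technical result (Theorem~\ref{thm:nested}) therefore finds a constant number of \emph{nested} trees. Each is essentially no longer than the corresponding prefix of an optimal path, and together they collect as much prize as these prefixes.

We then show that a tree of weight $L$, grown in any order, can be replaced by a path that delays no site by more than $3L/2$ (Lemma~\ref{lem:delay}). It follows that backtracking increases the budget by a factor of at most $5/2$, and we prove that no smaller constant is valid (Theorem~\ref{thm:gap}). Combining the two parts gives a $(5/2+\eps)$-approximation for the general \emph{Min-Budget} problem (Theorem~\ref{thm:main}).

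\section{Related Work}
Probabilistic physical search was introduced in~\cite{AHKS,HAKS}, where it was analyzed mainly on path graphs. Approximation on general graphs was first studied in~\cite{HGK}, from which we take the idea of turning probabilities into additive prizes by logarithms. We are not aware of a published ratio for the general \emph{Min-Budget} problem, but there is a simple baseline. One guesses $B^*$, finds a short path that would succeed if every site were reached with $B^*$ in hand, and adds $B^*$ to its length. An $\alpha$-approximation for the shortest path that collects a prize quota thus gives a ratio of essentially $\alpha+1$. The best published value that we know, even for unit prizes, is $\alpha=2+\eps$~\cite{CGRT}, so this approach stops at $3+\eps$.

If each site has a single price and all the sites are needed, then the problem is a TSP with delivery times. Reversing time gives a form of vehicle scheduling with release times. That problem has a $5/2$-approximation~\cite{NMI}, and a better one for a fixed number of release times~\cite{YGZ}. These algorithms do not have to choose the sites, or to trade the value of one site against that of another. We claim no improvement for this special case.

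Search with free backtracking is called \emph{expanding search}~\cite{AL}. It has been studied mostly under latency and competitive-ratio objectives~\cite{GHKS,AngL}, and~\cite{GHK} interpolates between it and ordinary search. Our setting calls for an additive bound on the delay of every site.

Chaudhuri et al.~\cite{CGRT} showed how to find a single tree that spans $k$ vertices and is essentially no longer than the best path on $k$ vertices. Related guarantees follow from the packing theorem of~\cite{BFJ}; see~\cite{PS,BN}. The trees that these methods give for different lengths need not be nested. Our Lemma~\ref{lem:extend} extends the vertex elimination algorithm of Dezfuli et al.~\cite{DFPS} from one root to several root sets, and its elimination order builds on~\cite{BFJ,BN}. We also guess closely spaced vertices of the optimum, as in~\cite{AK}, and use the quadratic potential of Blackwell's approachability theorem~\cite{Bla}.

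\section{Preliminaries}
The input is a connected undirected graph $G=(V,E)$ on $n$ sites with positive edge weights $w$, a start $r$ at which the item is unavailable, and a target probability $p_{succ}$. Each site $v$ has a price $C_v\in[0,\infty]$ with a given finite distribution, where $\infty$ means that the item is unavailable. The prices are independent, and all the data are rational. For a function $f$ on $V$ we write $f(A)=\sum_{v\in A}f(v)$ and $f\cdot y=\sum_v f(v)y_v$.

A \emph{path} starts at $r$ and may repeat vertices and edges. Its \emph{arrival time} $a(v)$ is the distance traveled until the first visit to $v$.

\begin{defn}
An \emph{expanding search} is a sequence of distinct edges, every prefix of which forms a tree containing $r$. Its arrival time $a(v)$ is the weight of the shortest prefix that reaches $v$.
\end{defn}

With budget $B$, a plan of either kind fails with probability $\prod_v\Pr[C_v>B-a(v)]$, where $v$ ranges over the sites that it reaches. The plan is \emph{successful} if this is at most $1-p_{succ}$. Let $B^*$ and $B^\circ$ be the least budgets of a successful path and of a successful expanding search. The edges by which a path first enters its sites form an expanding search, so $B^\circ\le B^*$.

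We assume that the instance is feasible and that $0<p_{succ}<1$. The case $p_{succ}=0$ is trivial. If $p_{succ}=1$ then one factor of the product must vanish, and a shortest path to the best single site is optimal.

\paragraph{Prizes.} We can compute a rational $Q$ and rational nondecreasing step functions $\pi_v\ge0$, which vanish on negative numbers, such that
\begin{equation}\label{eq:prize}
\text{a plan is successful}\iff \sum_v\pi_v(B-a(v))\ge Q.
\end{equation}
Indeed, let $Q_0=-\ln(1-p_{succ})$, and let $D$ be the product of the denominators of all the input probabilities. An unsuccessful plan fails with probability at least $1-p_{succ}+1/D$, and the negative logarithm of this probability is at most $Q_0-1/D$. It therefore suffices to let $\pi_v(b)$ be within $1/(4nD)$ of $\min\{Q_0,-\ln\Pr[C_v>b]\}$, and to take $Q$ strictly between $Q_0-3/(4D)$ and $Q_0-1/(4D)$. Polynomially many bits are enough.

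\paragraph{Fractional tours.} We will add an auxiliary root $o\notin V$. For $S\subseteq V$, let $\partial S$ be the set of pairs in $V\cup\{o\}$ with exactly one end in $S$.

\begin{defn}
A \emph{fractional tour} $(x,y)$ consists of nonnegative rational vectors, $x$ on the pairs of $V\cup\{o\}$ and $y$ on $V$, such that $x(\partial\{v\})=2y_v$ and $x(\partial S)\ge2y_v$ whenever $v\in S\subseteq V$.
\end{defn}

We use two classical results.
\begin{itemize}
\item \emph{Splitting off}~\cite{Lov}. In a multigraph with even degrees, the edges at a vertex $s$ can be paired so that replacing each pair $us,sv$ by $uv$ preserves the edge connectivity between every two vertices other than $s$.
\item \emph{Spanning tree bound}~\cite{GB}. Let $d$ be a metric, and let $x\ge0$ have value at least $1$ on every cut that separates a given set of terminals. Then a minimum spanning tree on the terminals has length at most $2\,d\cdot x$.
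\end{itemize}

\section{Min-Budget with Free Backtracking}
We cut an optimal path into $K$ parts and replace each part by a fractional tour. Rounding these tours independently would lose prize, since different parts may choose the same site. Instead, we grow many solutions at the same time and arrange that they have little in common. We first show that one of them can then be extended at the rate promised by the fractional tour.

\subsection{The case of a single extension}
An edge set is \emph{attached} to $A\subseteq V$ if each of its components meets $A\cup\{o\}$. Functions on $V$ are taken to be $0$ at $o$.

\begin{lemma}\label{lem:extend}
Let $(x,y)$ be a fractional tour, let $c\ge0$ be costs on the pairs, not necessarily metric, and let $A_1,\dots,A_m\subseteq V$. Let $p\ge0$ be rewards that vanish on $\bigcap_iA_i$ and satisfy $p\cdot y>c\cdot x$. Then we can find in polynomial time an index $i$ and an edge set $F$ attached to $A_i$ with $p(V(F)\setminus A_i)>c(F)$.
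\end{lemma}
\begin{proof}
We use induction on $|V|$; the hypothesis is impossible for $V=\emptyset$. Let $I(v)=\{i:v\in A_i\}$ and $I(o)=\{1,\dots,m\}$. Choose $s\in V$ with $(|I(s)|,y_s)$ lexicographically smallest, and let $u\ne s$ minimize $c(us)$.

Suppose first that $\eta=p(s)-c(us)>0$. If there is an $i\in I(u)\setminus I(s)$, return $i$ and $\{us\}$. Otherwise $I(u)\subseteq I(s)$. Since $p(s)>0$ we have $I(s)\ne I(o)$, so $u\ne o$. The choice of $s$ now gives $I(u)=I(s)$ and $y_u\ge y_s$. Moving $\eta$ units of reward from $s$ to $u$ therefore preserves the hypotheses. A solution $(i,F)$ for the new rewards is also one for the old rewards, unless $u\in V(F)\setminus A_i$ and $s\notin V(F)$. In that case we add the edge $us$, which gains $p(s)-c(us)=\eta$ and makes up for the loss at $u$.

We may thus assume that every edge at $s$ costs at least $p(s)$. Delete $s$ and set
\[
c'(uv)=\min\{c(uv),\;c(us)+c(sv)-p(s)\}\ge0 .
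\]
Scale $x$ to a vector of even integers, split off $s$, delete the loops, and scale back to obtain $x'$. The connectivities to $o$ are preserved and no degree increases. Hence $x'$, with the restriction of $y$, is a fractional tour. The split pairs have total mass $y_s$, and each of them, including those that become loops, saves at least $p(s)$ per unit. Thus
\[
c'\cdot x'\le c\cdot x-p(s)y_s<\sum_{v\ne s}p(v)y_v ,
\]
and the induction gives a solution $(i,F')$ of the smaller instance. By deleting edges we may assume that $F'$ is a tree when $(A_i\setminus\{s\})\cup\{o\}$ is contracted.

Let $j$ be the number of edges of $F'$ on which $c'<c$. If $j=0$ we return $(i,F')$. Otherwise we replace each such edge $uv$ by $us$ and $sv$, which gives a multigraph of cost $c'(F')+jp(s)$. With $A_i\cup\{o\}$ contracted, extend the unreplaced edges to a spanning tree $F$ of this multigraph. This deletes $j$ edges if $s\in A_i$, and $j-1$ edges if $s\notin A_i$. All the deleted edges are at $s$, so each costs at least $p(s)$. In the second case we also collect $p(s)$. In both cases the reward minus the cost has not decreased.

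The algorithm never computes $x'$. It eliminates at most $|V|$ vertices, uses only additions and subtractions, and increases neither the costs nor the total reward. It therefore runs in polynomial time.
\end{proof}

\subsection{The case of a bounded number of components}
We now follow a sequence of fractional tours by nested subgraphs. For the moment these may be disconnected, and no site is required to an extent larger than $1-\theta$.

\begin{lemma}\label{lem:track}
For every integer $K\ge1$ and rationals $\theta,\delta\in(0,1)$ there are constants $\beta>0$ and $J$, and a polynomial-time algorithm, with the following guarantee. The input consists of
\begin{itemize}
\item a number $\ell>0$, and a connected graph on $V\cup\{o\}$ with edge weights in $[0,\beta\ell]$ and distances $d$;
\item fractional tours $(x^k,y^k)$ with $d\cdot x^k\le\ell$, for $1\le k\le K$;
\item vectors $0=h^0\le h^1\le\dots\le h^K\le1-\theta$ with $h^k-h^{k-1}\le y^k$;
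\item functions $f_k,f'_k\ge0$ on $V$ with $f_k\cdot h^k\le1$ and $f'_k\cdot h^k\le1$.
\end{itemize}
The output consists of subgraphs $H_1\subseteq\dots\subseteq H_K$ that contain $o$, and of sets $A_k\subseteq V(H_k)\cap\operatorname{supp}h^k$. Each $H_k$ has at most $J$ components and weight at most $(1+\delta)k\ell$, and
\[
f(A_k)\ge f\cdot h^k-\delta\qquad\text{for }f\in\{f_k,f'_k\}.
\]
\end{lemma}
\begin{proof}
The constant $\beta$ is chosen below. We may assume that $f_k$ and $f'_k$ vanish outside $\operatorname{supp}h^k$. We may also assume that they are bounded by $\beta$, as follows. If $f\in\{f_k,f'_k\}$ exceeds $\beta$ on at most $\lceil1/\beta\rceil$ vertices, we set these aside and change $f$ to $0$ on them. Otherwise we set aside $\lceil1/\beta\rceil$ of them, whose value is already at least $1$, and change $f$ to $0$ everywhere. At the end we add the vertices set aside to $A_k$ and to $H_k,\dots,H_K$. This adds no weight and at most $2K\lceil1/\beta\rceil$ components.

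Put $\nu_k=\frac1{2K}\sum_{j\ge k}(f_j+f'_j)$. Then $\beta\ge\nu_1\ge\dots\ge\nu_K$ and $\nu_k\cdot h^k\le1$. Choose an integer $m\ge3$ with
\[
(1-\theta)^m\le\frac1m,\qquad \frac{7\exp(K/\theta)}m\le\frac\delta{2K},
\]
and let $N=m^2$. We proceed in rounds $e=1,\dots,KN$, where round $e$ has \emph{level} $k=\lceil e/N\rceil$. Starting from $\bar h^0=0$ and $\delta_0=0$, define
\[
\bar h^e=\bar h^{e-1}+\frac{h^k-h^{k-1}}N,\qquad
\gamma_e=\frac{\delta_{e-1}}\theta+\frac6m,\qquad
\delta_e=\delta_{e-1}+\frac{\gamma_e+1/m}N .
\]
Then $\delta_e/\theta+7/m=(7/m)(1+1/(\theta N))^e\le\delta/(2K)$. In particular $\gamma_e\le1$ and $\delta_e\le\delta/(2K)$.

A \emph{test} for a round $e$ of level $k$ is a function $t$ with $|t|\le\nu_k$. A set $A$ \emph{passes} it if $|t(A)-t\cdot\bar h^e|\le\delta_e$. A \emph{run} maintains a growing subgraph $H$, initially $\{o\}$, and a growing set $A\subseteq V(H)$ of \emph{claimed} sites, initially empty. In each round, of level $k$ say, a run must
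\begin{itemize}
\item add weight at most $\ell(1/N+1/N^2)$, and at most $4/\beta$ components;
\item claim only sites of $\operatorname{supp}h^k$;
\item end with a set $A$ that passes $f_k/(2K)$ and $f'_k/(2K)$.
\end{itemize}
The states of a run after rounds $N,2N,\dots,KN$ satisfy the lemma. It therefore suffices to prove the following statement and apply it with $e=KN$ and $\kappa=0$.

\begin{quote}
$(*)$ For all $e$ and $\kappa$, and all $\beta$ sufficiently small in terms of $e,\kappa,K,\theta,\delta$, the following holds. Given $\kappa$ tests for round $e$, we can compute in polynomial time a run of $e$ rounds whose final set passes all of them.
\end{quote}

We use induction on $e$. For $e=0$ the empty set has error $0$ on every function. Let $e\ge1$ have level $k$, and write $\nu=\nu_k$, $\gamma=\gamma_e$, $g=h^k-h^{k-1}$ and $\mu(v)=\nu(v)g_v$. Note that $\mu\le\nu$ and $\mu(V)=\nu\cdot g\le1$. Let $\mathcal T$ list the given tests, $f_k/(2K)$, $f'_k/(2K)$, $\nu$, and the negatives of all of these. It has $\kappa'=2\kappa+6$ members. Let $M=m(\kappa'm+1)^{\kappa'}$.

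\emph{Runs with little in common.} By induction we compute $M$ runs of $e-1$ rounds, one after another, with final sets $A^-_1,\dots,A^-_M$. Run $i$ is required to pass the tests in $\mathcal T$. It must also pass $\mu\mathbf 1_Z$ for every intersection $Z$ of some of $A^-_1,\dots,A^-_{i-1}$, including $Z=V$. These are at most $\kappa'+2^M$ tests for round $e-1$. Since $\bar h^{e-1}\le1-\theta$, we get $\mu(Z\cap A^-_i)\le(1-\theta)\mu(Z)+\delta_{e-1}$. By iterating, every set $I$ of $m$ runs satisfies
\begin{equation}\label{eq:common}
\mu\Big(\bigcap_{i\in I}A^-_i\Big)\le(1-\theta)^m+\frac{\delta_{e-1}}\theta\le\frac1m+\frac{\delta_{e-1}}\theta .
\end{equation}

\emph{Legal steps.} We now play round $e$ in all $M$ runs. Each run has a clock $\tau$, initially $0$, and a set $X$ of the sites that it has claimed in this round. For $t\in\mathcal T$ define its deficit
\[
D_t=\tau(t\cdot g-\gamma)-t(X),
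\]
and let $D_t^+=\max\{D_t,0\}$ and $\Phi=\sum_t(D_t^+)^2$. Let $\alpha$ be the probability vector on $\mathcal T$ proportional to $D^+$, or the uniform one if $D^+=0$. The current \emph{rewards} and \emph{rate} of the run are
\[
p=\sum_t\alpha_t\,t,\qquad \lambda=p\cdot g-\gamma .
\]
A \emph{step} $(s,Y)$ advances the clock by $s\ge0$, claims a set $Y\subseteq\operatorname{supp}g$ of unclaimed sites, and adds a subgraph of weight at most $s\ell$ that contains $Y$. Its \emph{size} is $s+\nu(Y)$. The step is \emph{legal} if its size is at most $3\beta$ and $p(Y)\ge s\lambda$. We make only legal steps, and we stop as soon as some clock is at least $1/N$. Taking $3\beta\le1/N^2$, we always have $\tau\le1/N+1/N^2\le1$.

A legal step changes $D_t$ by $\Delta_t=s(t\cdot g-\gamma)-t(Y)$. Here $\sum_tD_t^+\Delta_t\le0$, and $|\Delta_t|$ is at most twice the size. Since $((D_t+\Delta_t)^+)^2\le(D_t^++\Delta_t)^2$, the step increases $\Phi$ by at most $12\kappa'\beta$ times its size. Hence $\Phi\le12\kappa'\beta(\tau+\nu(X))$. The test $-\nu$ gives $\nu(X)\le2\tau+\sqrt\Phi$, so $\Phi\le12\kappa'\beta(3+\sqrt\Phi)$. For small enough $\beta$ this implies that, at all times,
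\begin{equation}\label{eq:phi}
\sqrt\Phi\le1/N^2,\qquad \nu(X)\le2\tau+1/N^2 .
\end{equation}

\emph{Some run has a legal step.} Suppose that all the clocks are below $1/N$. If some run has $\lambda\le0$, it makes the legal step $(\beta,\emptyset)$. Otherwise, round the coordinates of each $\alpha$ down to multiples of $1/(\kappa'm)$. By the choice of $M$, some set $I$ of $m$ runs has the same rounded vector. Their rewards satisfy $|p_i-p_j|\le\nu/m$.

Let $Z$ be the set of sites currently claimed by all the runs of $I$. By~\eqref{eq:phi} each run has $\mu(X)\le\nu(X)\le3/N$, so~\eqref{eq:common} gives $\mu(Z)\le\delta_{e-1}/\theta+4/m$. Define $\hat p(v)=\max\{0,\min_{i\in I}p_i(v)\}$ on $\operatorname{supp}g\setminus Z$, and $\hat p(v)=0$ elsewhere. For every $i\in I$ we have $p_i\le\nu$, and therefore
\[
\hat p\cdot y^k\ge\hat p\cdot g\ge p_i\cdot g-\frac1m-\mu(Z)>p_i\cdot g-\gamma=\lambda_i .
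\]
Thus Lemma~\ref{lem:extend} applies to the claimed sets of these runs, the tour $(x^k,y^k)$, the rewards $\hat p$ and the costs $(\max_{i\in I}\lambda_i)\,d/\ell$. It returns a run $i$ and an edge set $F$ attached to its claimed set. Let $Y$ be the set of vertices of $F$ with $\hat p>0$ that run $i$ has not claimed. Replace the pairs in $F$ by shortest paths, contract $o$ together with the claimed set, and take a spanning tree $F'$ of the result. Since $p_i\ge\hat p$ on $Y$,
\begin{equation}\label{eq:profit}
p_i(Y)>\lambda_i\,w(F')/\ell .
\end{equation}

Give each edge of $F'$ a size equal to its weight divided by $\ell$, and represent each $v\in Y$ by an extra pendant edge of size $\nu(v)$. All these sizes are at most $\beta$. If their sum is at most $3\beta$, then $F'$ and $Y$ form a legal step that adds no component.

Otherwise we partition the tree into edge-disjoint subtrees with sizes in $[\beta,3\beta]$. To do so, take a deepest vertex below which the size is at least $\beta$. Each branch below it has size less than $2\beta$, so some set of these branches has size in $[\beta,2\beta]$. Remove this set, and repeat while more than $3\beta$ remains. Both sides of~\eqref{eq:profit} are additive over the subtrees, so one subtree, with its part of $Y$, also satisfies~\eqref{eq:profit}. It gives a legal step of size at least $\beta$ that adds at most one component.

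\emph{The end of the round.} Every step either advances a clock by $\beta$ or claims a new site, so we stop after $O(M(|V|+1/\beta))$ steps. The numbers involved have polynomial length, since $\alpha$ is computed afresh from $\tau$ and $X$. We return the run whose clock reached $1/N$. It has added weight at most $\tau\ell$, and at most $(\tau+\nu(X))/\beta\le4/\beta$ components. Applying~\eqref{eq:phi} to $D_t$ and $D_{-t}$ gives, for every $t\in\mathcal T$,
\[
\Big|t(X)-\frac{t\cdot g}N\Big|\le\tau\gamma+\frac1{N^2}+\Big(\tau-\frac1N\Big)\le\frac\gamma N+\frac3{N^2}\le\delta_e-\delta_{e-1}.
\]
The error on $t$ before this round was at most $\delta_{e-1}$, so the run passes $t$. This proves $(*)$.
\end{proof}

\subsection{General Case}
It remains to connect the components and to recover the prize exactly. The idea is to give a small surplus to the sites with a low fractional value, and to add all the missing sites with a high fractional value along a spanning tree.

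\begin{theorem}\label{thm:nested}
Fix an integer $K\ge1$ and a rational $\eps\in(0,1)$. Suppose that we are given $G$, $r$, rational functions $q_1,\dots,q_K\ge0$ on $V$ and a rational $Q$. Suppose that some path satisfies $\sum_kq_k(U_k)\ge Q$, where $U_k$ is the set of sites that it reaches by time $k/K$. Then we can find in polynomial time trees $T_1\subseteq\dots\subseteq T_K$ containing $r$ with
\[
w(T_k)\le\frac kK+\eps\quad\text{for all }k,\qquad\sum_kq_k(V(T_k))\ge Q .
\]
\end{theorem}
\begin{proof}
Let $\theta=\eps/(13K)$ and $\delta=\theta/2$, and take $\beta$ and $J$ from Lemma~\ref{lem:track}. Choose a constant $\sigma>0$ such that $1/\sigma$ is a multiple of $K$, $\sigma\le\beta/K$ and $2\sigma(J+K)\le\theta$.

Delete the edges of weight more than $1$ and keep the component of $r$. Subdivide its edges, using vertices without prizes, so that all the weights are at most $\sigma$. It suffices to find the trees in this graph, since partially used original edges can then be dropped.

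\emph{The linear program.} For $0\le j\le1/\sigma$, let the \emph{landmark} $u_j$ be the most recent vertex of the assumed path at time $j\sigma$. Then $u_0=r$, and consecutive landmarks are at distance at most $2\sigma$. We try all the sequences with these two properties, of which there are polynomially many. Let $W_k=\{u_j:j\sigma\le k/K\}$ and $b_k=u_{k/(K\sigma)}$. Join a new root $o$ to $b_0,\dots,b_K$ by edges of weight $0$, and let $d$ denote the distances in the enlarged graph.

We look for fractional tours $(x^k,y^k)$ such that, with $z^k=y^1+\dots+y^k$,
\begin{itemize}
\item $d\cdot x^k\le(1+\theta)/K$ and $z^k\le1$;
\item $z^k_v=1$ for $v\in W_k$, and $z^k_v=0$ if the distance from $v$ to $W_k$ in the graph without $o$ exceeds $2\sigma$;
\item $\sum_kq_k\cdot z^k\ge Q$.
\end{itemize}
This linear program can be solved in polynomial time, with minimum cuts as a separation oracle. It is feasible for the correct landmarks. Indeed, the part of the path from $b_{k-1}$ to $b_k$ has length at most $1/K+\sigma$. We close it through $o$ and shortcut it to the vertices of $U_k\setminus U_{k-1}$, where $U_0=\emptyset$. From now on we fix any guess with a feasible program, and a solution of it.

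\emph{Rounding.} Let
\[
h^k_v=\min\{(1+\theta)z^k_v,\;1-\theta\},\qquad S_k=\{v:h^k_v=1-\theta\}.
\]
Then $W_k\subseteq S_k$, and $z^k\ge1/2$ on $S_k$. Hence $x^1+\dots+x^k$ has value at least $1$ on every cut that separates $S_k\cup\{o\}$. By the spanning tree bound, a minimum spanning tree of $S_k\cup\{o\}$ under $d$ has length at most $2(1+\theta)\le3$. Root it at $o$. Let $m_k(v)$ be the distance from $v\in S_k$ to its parent, and let $m_k=0$ outside $S_k$. Define
\[
f_k=\frac{m_k}3,\qquad f'_k=\frac{q_k\mathbf 1_{V\setminus S_k}}{\Lambda_k},\qquad\text{where }\Lambda_k=\sum_{v\notin S_k}q_k(v)h^k_v ,
\]
with $f'_k=0$ if $\Lambda_k=0$. Apply Lemma~\ref{lem:track} to these functions and the vectors $h^k$, with the tours multiplied by $1+\theta$ and with $\ell=(1+\theta)^2/K$. The guarantee for $f'_k$ gives
\[
q_k(A_k\setminus S_k)\ge(1-\delta)\Lambda_k=(1-\tfrac\theta2)(1+\theta)\sum_{v\notin S_k}q_k(v)z^k_v\ge\sum_{v\notin S_k}q_k(v)z^k_v .
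\]
Since $z^k\le1$, it follows that
\begin{equation}\label{eq:exact}
q_k(A_k\cup S_k)\ge q_k\cdot z^k .
\end{equation}
The guarantee for $f_k$ gives $m_k(S_k\setminus A_k)\le\theta\,m_k(S_k)+3\delta\le5\theta$.

\emph{Repair.} Add to $H_k$ a shortest path from every $v\in S_k\setminus A_k$ to its parent. This costs at most $5\theta$. It creates no component, because following the parents leads to $A_k$ or to $o$. Now delete $o$, which leaves at most $J+K$ components.

The set $A_k\cup S_k$ contains $W_k$ and lies within distance $2\sigma$ of $W_k$. Any two of its vertices are therefore linked by a sequence of its vertices at consecutive distances of at most $2\sigma$. Thus the components that meet it can be joined by at most $J+K$ paths of length at most $2\sigma$, at a total cost of at most $\theta$.

Let $R_k$ be the union of all the paths added for level $k$, so that $w(R_k)\le6\theta$. Let $G_k$ be the component of $r$ in $(H_k\cup R_1\cup\dots\cup R_k)-o$. The graphs $G_k$ are nested, $G_k$ contains $A_k\cup S_k$, and
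\[
w(G_k)\le(1+\theta)^3\frac kK+6K\theta\le\frac kK+13K\theta=\frac kK+\eps .
\]
Take a spanning tree $T_1$ of $G_1$, and extend each $T_{k-1}$ to a spanning tree $T_k$ of $G_k$. Summing~\eqref{eq:exact} over $k$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:free}
For every fixed $\eps>0$, we can find in deterministic polynomial time an expanding search that is successful with a budget of at most $(1+\eps)B^*$.
\end{theorem}
\begin{proof}
Let $K\ge2$ be an integer with $(1+1/K)(1+2/K)\le1+\eps$. The value $B^*$ is at least the smallest edge weight, and at most $2w(E)$ plus the largest finite price. Hence one of polynomially many candidates $B$ satisfies $B^*\le B\le(1+1/K)B^*$. We try them all, check each resulting plan, and return the successful one with the least budget.

Consider the correct candidate, and scale the weights and prices so that $B=1$. Define $q_1,\dots,q_K\ge0$ by
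\[
\sum_{j\ge k}q_j(v)=\pi_v\Big(1-\frac{k-1}K\Big)\qquad(1\le k\le K).
\]
If $k$ is the first index for which an optimal path reaches $v$ by time $k/K$, then its prize at $v$ is at most this sum. Sites reached after time $1$ give no prize. By~\eqref{eq:prize}, the hypothesis of Theorem~\ref{thm:nested} holds, and we apply that theorem with accuracy $1/K$.

Our expanding search grows $T_1$, then $T_2$, and so on. It reaches every site of $T_k$ by time $(k+1)/K$. With a budget of $1+2/K$ it has at least $1-(k-1)/K$ left at such a site. Its total prize is therefore at least $\sum_kq_k(V(T_k))\ge Q$, and it is successful by~\eqref{eq:prize}.
\end{proof}

Theorem~\ref{thm:free} compares with $B^*$, and it is not an approximation scheme for $B^\circ$. Computing $B^\circ$ includes the Steiner tree problem, in which all the finite prices are $0$ and all the sites that may hold the item are needed.

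\section{Min-Budget}
We now charge for backtracking. Walking around a tree of weight $L$ may delay a site by almost $2L$. To do better, we postpone a random half of this walk, and we make detours only for those parts of the postponed half that cannot wait.

\begin{lemma}\label{lem:delay}
Given an expanding search of total weight $L$ with arrival times $a$, we can find in polynomial time a path that reaches each of its sites $v$ by time $a(v)+3L/2$.
\end{lemma}
\begin{proof}
Scale so that $L=1$. We view the tree $T$ of the search as a union of line segments, and write $|\cdot|$ for length. We allow walks to turn or stop inside an edge, since removing such partial traversals delays no vertex.

Extend $a$ to all the points of $T$ by letting the search advance at unit speed. For a uniformly random point $x$, the value $a(x)$ is uniform on $[0,1]$. Let $b(x)$ be the total length below $x$. All of it is explored after $x$, so
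\begin{equation}\label{eq:ab}
a(x)+b(x)\le1 .
\end{equation}

Let $\Gamma:\mathbb R/2\mathbb Z\to T$ be a depth-first tour at unit speed. Choose $\omega$ uniformly in $[0,2)$, and put $u=\Gamma(\omega)$ and $u'=\Gamma(\omega+1)$. Let $T_0$ be the smallest subtree that contains $r$ and $\Gamma([\omega+1,\omega+2])$, and let $P$ be the path in $T$ from $r$ to $u$. The \emph{basic walk} first covers $T_0$, starting at $r$ and ending at $u$, in time $2|T_0|-|P|$. It then follows $\Gamma(\omega+s)$ for $0\le s\le1$.

For $x\notin T_0$, let $s(x)$ be the first $s\in[0,1]$ with $\Gamma(\omega+s)=x$. Call $x$ \emph{overdue} if $s(x)>a(x)$, and let $O$ be the set of overdue points. On the part of an edge that lies outside $T_0$, including its lower end, $s-a$ is constant. Hence $O$ has finitely many components, and each of them hangs from a point $x_0$ that is not overdue. When the basic walk first reaches $x_0$, we insert a depth-first tour of this component. The inserted tours have total length $2|O|$.

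The basic walk reaches each point $x\notin O$ by time $2|T_0|-|P|+a(x)$. Each overdue point $x$ is covered by a tour inserted at such a point $x_0$, with $a(x_0)\le a(x)$. The final walk therefore reaches every point $x$ by time $a(x)+\Delta$, where
\[
\Delta=2|T_0|-|P|+2|O|=\int_T\chi(x)\,dx .
\]
Here $\chi=1$ on $P$, $\chi=2$ on the rest of $T_0\cup O$, and $\chi=0$ elsewhere.

Fix a point $x$ inside an edge, and write $a=a(x)$ and $b=b(x)$. The tour $\Gamma$ is at or below $x$ during one interval $I_x$ of length $2b$. We have $\chi(x)=1$ exactly when $\omega\in I_x$, which has probability $b$. We have $\chi(x)=0$ exactly when $I_x$ lies inside $(\omega,\omega+1)$ and starts at most $a$ after $\omega$. This has probability $\frac12\max\{0,\min\{a,1-2b\}\}$. By~\eqref{eq:ab},
\[
\mathbb E[\chi(x)]\le2-b-\min\{a,1-2b\}=2-\min\{a+b,1-b\}\le2-a .
\]
Thus $\mathbb E[\Delta]\le\int_0^1(2-a)\,da=3/2$.

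Finally, $\Delta$ is a piecewise linear function of $\omega$. It has $O(n)$ breakpoints, which occur when $u$ or $u'$ is a vertex, when $u=u'$, or when $s(v)=a(v)$ for a vertex $v$. Its average over a piece is its value at the midpoint, so one of these midpoints has $\Delta\le3/2$. We try them all.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, the \emph{Min-Budget} problem on undirected graphs with independent, finitely supported prices has a deterministic polynomial-time $(5/2+\eps)$-approximation. The returned path succeeds with probability at least $p_{succ}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:free} we find an expanding search that is successful with a budget $B\le(1+2\eps/5)B^*$. Sites reached after time $B$ contribute nothing, so we may assume that its total weight is at most $B$. Apply Lemma~\ref{lem:delay}, and give the resulting path the budget $5B/2$. It reaches every site of the search with at least as much money as the search does, and so it is successful.
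\end{proof}

We now show that this conversion cannot be improved.

\begin{theorem}\label{thm:gap}
Every instance satisfies $B^*\le\frac52B^\circ$. The constant $5/2$ is the smallest possible, even on trees with a single price at each site and equal probabilities.
\end{theorem}
\begin{proof}
The upper bound follows from the previous proof, applied to an optimal expanding search.

For the lower bound, attach $m\ge2$ legs to $r$, each made of $m$ edges of weight $1/m^2$. The $j$-th site of each leg offers the item at price $1-j/m$ with probability $1/2$, and otherwise does not have it. Let $p_{succ}=1-2^{-m^2}$, so that every site must be reached with enough money to pay its price. An expanding search that proceeds layer by layer reaches all the $j$-th sites by time $j/m$. Hence $B^\circ\le1$.

Consider a successful path with budget $1+\Delta$. It traverses every edge, so $\Delta\ge0$, and it reaches all the $j$-th sites by time $\Delta+j/m$. At time $t$, the unexplored fraction of each leg is therefore at most
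\[
\psi(t)=\min\{1,\max\{0,\;1+\Delta+1/m-t\}\}.
\]
Suppose that an excursion leaves $r$ at time $t$, reaches depth $x\le1/m$ and returns. Its leg was already explored to a depth of at least $(1-\psi(t))/m\ge(1-\psi(t))x$. Since $\psi$ is nonincreasing, the new length that it explores is at most
\[
\psi(t)\,x\le\frac12\int_t^{t+2x}\psi(s-2/m)\,ds .
\]
The excursion lasts at least $2x$, so these intervals of integration do not overlap. A last excursion that does not return explores at most $1/m$. The total length is $1$, and thus
\[
1\le\frac1m+\frac12\int_0^\infty\psi(s-2/m)\,ds=\frac1m+\frac12\Big(\Delta+\frac3m+\frac12\Big).
\]
We get $\Delta\ge3/2-5/m$, and so $B^*\ge5/2-5/m$.
\end{proof}

\section{Conclusions and Future Work}
We have separated the cost of backtracking from the rest of the \emph{Min-Budget} problem. With free backtracking, the optimal budget of a path can be matched within $1+\eps$ in polynomial time. Paying for backtracking costs a factor of exactly $5/2$ in the worst case.

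Theorem~\ref{thm:gap} limits the conversion of arbitrary expanding searches, and it is not a hardness result. A better approximation ratio may be possible by using the fact that our trees come from fractional tours, for example through parity correction. The running time of our algorithm depends very badly on $\eps$, because of the recursion in Lemma~\ref{lem:track}, and a practical construction of the nested trees remains open. It would also be interesting to determine the cost of backtracking for several agents that share one budget.

\end{document}
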